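\documentclass[10pt]{scrartcl}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\rho}{\varrho}
\newcommand{\Rho}{\mathrm{R}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\Dx}{\mathrm{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
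\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{An elementary proof of the error bound for transformed
hyperbolic wavelet regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\subsection*{Abstract}
Potts and Weidensager showed that hyperbolic wavelet regression, combined with a
change of variables, recovers a function of mixed smoothness $s$ from random
samples with error of order $2^{-ns}n^{(d-1)/2}$. The bound holds with high
probability under logarithmic oversampling. We give a short, self-contained proof.
The known arguments use the matrix Chernoff inequality for stability and
Bernstein's inequality for the residual. We replace both by one computation with
the power series of the exponential function, which needs neither the
Golden--Thompson inequality nor Lieb's concavity theorem. One Fourier multiplier
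then gives the decay of the wavelet levels for Besov and Sobolev smoothness in all
dimensions.
\end{abstract}
\textit{Keywords:} Least squares approximation, random sampling, wavelets, mixed
smoothness, variable transformations

\section{Introduction}
Let $\Omega$ be a product of $d$ factors, each equal to $\T$ or $\R$. A function
$f\colon\Omega\to\CC$ is observed on a set $\Y$ of $M$ independent points with
product density $\rho$, and is to be approximated in $L_2(\Omega,\rho)$.

\medskip\noindent\textbf{Motivation}\\
Potts and Weidensager~\cite{PoWe} move the points to the torus by the distribution
functions of $\rho$, which gives $\X=\Rho(\Y)$. There they apply the least squares
operator $S_n^\X$ for the $N$ hyperbolic wavelets of level at most $n$. For
wavelets with $m$ vanishing moments, $1/2<s<m$, $r>1$ and $M\gtrsim rN\log N$,
their main theorem \cite[Theorem~5.1]{PoWe} reads
\[
\P\Big(\norm{f-(S_n^\X(f\circ\Rho^{-1}))\circ\Rho}_{L_2(\Omega,\rho)}
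\le C(r,d,s)\,2^{-ns}n^{(d-1)/2}\norm{f}_{\bB^s_{2,\infty}(\Omega,\rho)}\Big)
\ge 1-2M^{-r}.
\]
It also covers $s=m$, with the norm of $H^m_\mix(\Omega,\rho)$. The proof is a
reduction to the periodic result of Lippert, Potts and Ullrich
\cite[Corollary~3.22]{LiPoUl}. That result rests on a wavelet characterization of
the function spaces, on Bernstein's inequality and on the matrix Chernoff
inequality, which is its deepest ingredient. Our aim is a proof that uses none of
these.

\medskip\noindent\textbf{The approach}\\
Let $h$ be the part of $f\circ\Rho^{-1}$ orthogonal to the wavelet space $V_n$. It
suffices to know that every $v\in V_n$ of large $L_2$-norm is larger than $h$ in
$\ell_2(\X)$. We write this event as
$\lambda_{\max}(\vec T_1+\dots+\vec T_M)<M$ with independent matrices
\[
\vec T_i=(1+b_i)\vec I-K^{-1}\vec z_i\vec z_i^*.
\]
Here $\vec z_i$ represents evaluation at the $i$-th point, $b_i$ is a small
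multiple of $|h|^2$ at that point, and $K$ is of order $N$. Then we expand
$\exp(\vec T_1+\dots+\vec T_M)$ into products. A factor that occurs exactly once
averages to a scalar smaller than one, and every other factor is bounded by its
norm. Neither step depends on the order of the factors, so the series sums as if
the matrices commuted. Markov's inequality finishes the argument.

For the wavelets we write $\hat\psi=\mu\hat\theta$, where $\theta$ has compact
support and $|\mu(\xi)|\lesssim\min\{1,|\xi|\}^m$. Parseval's identity then bounds
each wavelet level directly by Fourier coefficients.

\medskip\noindent\textbf{Related work and other approaches}\\
The analysis of least squares through the constant $K$ and the matrix Chernoff
inequality is due to Cohen, Davenport and Leviatan~\cite{CoDaLe}. We take
from~\cite{LiPoUl} the idea of controlling the residual in both $L_2$ and
$L_\infty$, and the use of compactly supported antiderivatives of $\psi$.
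Estimates for single wavelet levels are classical, see~\cite{DeKoTe}. The shortest
earlier form of the probabilistic step that we know is Bartel's
\cite[Theorem~3.2]{Ba}, which again applies the matrix Chernoff and Bernstein
inequalities separately. The worst-case bounds in \cite{KrUl,KaUlVo,Du} depend on
matrix concentration theorems as well.

These theorems are usually derived from the Golden--Thompson inequality
\cite{AhWi,Ol} or from Lieb's concavity theorem~\cite{Tr12}. The elementary route
in~\cite{Tr15} passes through symmetrization and a matrix Khintchine inequality.
Applying Markov's inequality to a trace exponential is the method of Ahlswede and
Winter~\cite{AhWi}. Averaging a letter that occurs only once in a word is familiar
from the trace method for random graphs \cite{BrSh,AlRo}. Our contribution is the
choice of the matrices $\vec T_i$. It makes this averaging sufficient at the
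sample size $N\log N$, and it treats stability and residual together.

\medskip\noindent\textbf{Outline}\\
Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:ls} and~\ref{sec:levels}
contain one lemma each, and Section~\ref{sec:main} deduces the theorem. We define
the weighted norms by Fourier coefficients. In~\cite{PoWe} they also appear in a
form involving derivatives of $f$, and Appendix~\ref{sec:app} shows that this form
is covered.

\section{Preliminaries}\label{sec:pre}
\textbf{Notation}\\
We identify $\T$ with $[-\frac12,\frac12)$. On $\T^d$ we write $\norm{\cdot}_p$ for
the $L_p$-norm, $\norm{\cdot}_\infty$ for the supremum norm and
$c_{\vec\nu}(g)=\int_{\T^d}g(\vec x)\e^{-2\pi\im\langle\vec\nu,\vec x\rangle}\dx\vec x$
for the Fourier coefficients. On $\R$ we put
$\hat\psi(\xi)=\int\psi(x)\e^{-2\pi\im\xi x}\dx x$. Vectors carry the Euclidean
norm and matrices the spectral norm. For an integer vector let
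$|\vec j|=\sum_i\max\{j_i,0\}$. Constants hidden in $\lesssim$ and $\asymp$ depend
only on $d$, $s$ and the wavelet, unless stated otherwise.

\subsection{Hyperbolic wavelet regression on the torus}\label{sec:wav}
Let $\psi\colon\R\to\R$ be a bounded, compactly supported wavelet with
$\int\psi(x)x^l\dx x=0$ for $0\le l<m$. Put $\psi^\per_{-1,0}=1$ and
\[
\psi^\per_{j,k}(x)=\sum_{l\in\Z}2^{j/2}\psi(2^j(x+l)-k),\qquad j\ge0,\quad 0\le k<2^j.
\]
As in \cite{LiPoUl,PoWe}, the levels $j\ge-1$ are mutually orthogonal and together
span $L_2(\T)$, and the Gram matrix of each level is at least $\gamma\vec I$ for a
fixed $\gamma\in(0,1]$. The Chui--Wang and Daubechies wavelets are examples.

For $\vec j\ge-\vec1$ let $W_{\vec j}$ be the span of the $2^{|\vec j|}$ functions
$\psi^\per_{\vec j,\vec k}(\vec x)=\prod_i\psi^\per_{j_i,k_i}(x_i)$, and let
$Q_{\vec j}$ be the orthogonal projection onto $W_{\vec j}$. Then $L_2(\T^d)$ is
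the orthogonal sum of the $W_{\vec j}$. The Gram matrix of level $\vec j$ is a
Kronecker product, hence at least $\gamma^d\vec I$. This means
\begin{equation}\label{eq:riesz}
\sum_{\vec k}|a_{\vec k}|^2\lesssim
\Big\lVert\sum_{\vec k}a_{\vec k}\psi^\per_{\vec j,\vec k}\Big\rVert_2^2
\qquad\text{and}\qquad
\norm{Q_{\vec j}g}_2^2\lesssim\sum_{\vec k}|\langle g,\psi^\per_{\vec j,\vec k}\rangle|^2.
\end{equation}
For $l\ge1$ there are $\asymp l^{d-1}$ levels with $|\vec j|=l$. For $n\ge1$ we set
\[
V_n=\bigoplus_{|\vec j|\le n}W_{\vec j},\qquad
N=\dim V_n=\sum_{|\vec j|\le n}2^{|\vec j|}\asymp2^nn^{d-1}.
\]
Given points $\X=(\vec x_i)_{i=1}^M$, let
$\vec A=(\psi^\per_{\vec j,\vec k}(\vec x_i))\in\R^{M\times N}$. The function
$S_n^\X g\in V_n$ has the coefficients $\vec A^+(g(\vec x_i))_{i=1}^M$, where
$\vec A^+$ is the Moore--Penrose inverse. It minimizes
$\sum_i|g(\vec x_i)-v(\vec x_i)|^2$ over $v\in V_n$. If $\vec A$ has rank $N$, then
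$\vec A^+=(\vec A^*\vec A)^{-1}\vec A^*$ and $S_n^\X$ reproduces $V_n$.

\subsection{The transformation and weighted function spaces}
Let $\Omega=\Omega_1\times\dots\times\Omega_d$ with $\Omega_i\in\{\T,\R\}$, and let
$\rho(\vec y)=\prod_i\rho_i(y_i)$ with positive continuous probability densities
$\rho_i$. Define $\Rho(\vec y)=(\Rho_i(y_i))_{i=1}^d$, where $\Rho_i+\frac12$ is the
distribution function of $\rho_i$. The map $\Rho$ is injective and sends
$\rho(\vec y)\dx\vec y$ to the uniform distribution on $\T^d$. Hence
$f\mapsto f\circ\Rho^{-1}$ is an isometry from $L_2(\Omega,\rho)$ onto $L_2(\T^d)$.

Put $c^\rho_{\vec\nu}(f)=c_{\vec\nu}(f\circ\Rho^{-1})$. With the dyadic blocks
$J_0=\{0\}$, $J_l=\{\nu\in\Z\mid2^{l-1}\le|\nu|<2^l\}$ and
$J_{\vec l}=J_{l_1}\times\dots\times J_{l_d}$, the weighted norms are
\begin{equation}\label{eq:norms}
\norm{f}^2_{H^s_\mix(\Omega,\rho)}
=\sum_{\vec\nu\in\Z^d}|c^\rho_{\vec\nu}(f)|^2\prod_{i=1}^d(1+\nu_i^2)^s,\qquad
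\norm{f}^2_{\bB^s_{2,\infty}(\Omega,\rho)}
=\sup_{\vec l\in\N_0^d}2^{2s|\vec l|}\sum_{\vec\nu\in J_{\vec l}}|c^\rho_{\vec\nu}(f)|^2.
\end{equation}
We fix $1/2<s\le m$ and write $\norm{f}_*$ for the Besov norm if $s<m$ and for the
Sobolev norm if $s=m$.

\section{Least squares approximation from random samples}\label{sec:ls}
The following lemma takes the place of both concentration inequalities.

\begin{lemma}\label{lem:ls}
Let $V$ be an $N$-dimensional space of bounded measurable functions on $\T^d$, let
$h$ be measurable, and let $K,\epsilon>0$ satisfy
\[
\norm{v}_\infty\le\sqrt K\,\norm{v}_2\quad\text{for all }v\in V,\qquad
\norm{h}_2\le\epsilon,\qquad\norm{h}_\infty\le\sqrt K\,\epsilon.
\]
Let $\vec x_1,\dots,\vec x_M$ be independent and uniformly distributed. Then, with
probability at least $1-N\e^{-M/(5K)}$, no nonzero $v\in V$ vanishes at all
$\vec x_i$, and the least squares fit $Sh\in V$ to the values $h(\vec x_i)$
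satisfies $\norm{Sh}_2\le4\epsilon$.
\end{lemma}

\begin{proof}
Identify $v\in V$ with its coefficient vector $\vec v\in\CC^N$ in an orthonormal
basis, and define $\vec z_i\in\CC^N$ by $v(\vec x_i)=\vec z_i^*\vec v$. Then
$\norm{\vec z_i}^2\le K$ by assumption and $\E\,\vec z_i\vec z_i^*=\vec I$ by
orthonormality. Put
\[
b_i=\frac{|h(\vec x_i)|^2}{16K\epsilon^2}\in[0,1],\qquad
\vec T_i=(1+b_i)\vec I-\frac1K\vec z_i\vec z_i^*,\qquad
\vec T=\vec T_1+\dots+\vec T_M.
\]
The $\vec T_i$ are independent and Hermitian, with eigenvalues in $[0,1+b_i]$. Set
\[
p_1=\E(1+b_1)-\frac1K,\qquad p_k=\E(1+b_1)^k\quad\text{for }k\ne1,
\]
so that $\E\vec T_i=p_1\vec I$ and $p_1\ge0$.

Consider a product $\vec T_{i_1}\cdots\vec T_{i_L}$ in which $\vec T_i$ occurs
$k_i$ times. If $k_i=1$, the product is linear in $\vec T_i$, and integration over
$\vec x_i$ replaces this factor by the scalar $p_1$. Do this for all such $i$, and
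then bound the norm of each remaining factor $\vec T_i$ by $1+b_i$. By
independence,
\[
\norm{\E\,\vec T_{i_1}\cdots\vec T_{i_L}}\le p_{k_1}\cdots p_{k_M}.
\]
There are $L!/(k_1!\cdots k_M!)$ products with these multiplicities, and each has
the coefficient $1/L!$ in the uniformly convergent series of $\e^{\vec T}$.
Therefore
\begin{equation}\label{eq:series}
\E\tr\e^{\vec T}\le N\Big(\sum_{k\ge0}\frac{p_k}{k!}\Big)^M
=N\e^M\Big(\E\,\e^{b_1}-\frac1{\e K}\Big)^M\le N\e^M\e^{-M/(5K)}.
\end{equation}
The last step uses $\E\,\e^{b_1}\le1+2\,\E b_1\le1+\frac1{8K}$ and
$\frac1\e-\frac18>\frac15$.

By Markov's inequality, $\tr\e^{\vec T}<\e^M$ with probability at least
$1-N\e^{-M/(5K)}$. On this event all eigenvalues of $\vec T$ are less than $M$.
Written out, the inequality $\vec v^*\vec T\vec v<M\norm{\vec v}^2$ is
\[
\sum_{i=1}^M|v(\vec x_i)|^2>\frac{\norm{v}_2^2}{16\epsilon^2}\sum_{i=1}^M|h(\vec x_i)|^2
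\qquad\text{for all }v\in V\setminus\{0\}.
\]
This gives the first claim. The sample vector of $Sh$ is an orthogonal projection
of that of $h$, so $\sum_i|Sh(\vec x_i)|^2\le\sum_i|h(\vec x_i)|^2$. If $Sh\ne0$,
the choice $v=Sh$ now gives $\norm{Sh}_2<4\epsilon$.
\end{proof}

\section{Estimates for a single wavelet level}\label{sec:levels}
To verify the assumptions of Lemma~\ref{lem:ls} we need two bounds on each level.

\begin{lemma}\label{lem:levels}
Let $\norm{f}_*<\infty$ and $g=f\circ\Rho^{-1}$. For all $\vec j\ge-\vec1$ and
$v\in W_{\vec j}$,
\[
\norm{v}_\infty\lesssim2^{|\vec j|/2}\norm{v}_2
\qquad\text{and}\qquad
\norm{Q_{\vec j}g}_2\lesssim2^{-s|\vec j|}\norm{f}_*.
\]
\end{lemma}

\begin{proof}
Since $\psi$ is bounded and compactly supported,
\begin{equation}\label{eq:local}
\sum_{\vec k}|\psi^\per_{\vec j,\vec k}(\vec x)|\lesssim2^{|\vec j|/2},\qquad
\norm{\psi^\per_{\vec j,\vec k}}_1\lesssim2^{-|\vec j|/2}.
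\end{equation}
By \eqref{eq:riesz} each coefficient of $v$ is $\lesssim\norm{v}_2$, and the first
claim follows.

Let $\Dx^{-1}$ denote integration from $-\infty$. The vanishing moments imply that
$\Dx^{-1}\psi,\dots,\Dx^{-m}\psi$ have compact support. So
$\theta=(1+\Dx^{-1})^m\psi$ is bounded and compactly supported, and
\[
\hat\psi=\mu\,\hat\theta,\qquad
\mu(\xi)=\Big(\frac{2\pi\im\xi}{1+2\pi\im\xi}\Big)^m,\qquad
|\mu(\xi)|\lesssim\min\{1,|\xi|\}^m.
\]
Build $\theta^\per_{\vec j,\vec k}$ from $\theta$ as in Section~\ref{sec:wav}, again
with the constant $1$ on level $-1$. These functions also satisfy
\eqref{eq:local}. From
$c_\nu(\psi^\per_{j,k})=2^{-j/2}\e^{-2\pi\im\nu k/2^j}\hat\psi(2^{-j}\nu)$ for
$j\ge0$, the same formula for $\theta$, and Parseval's identity we get
\[
\langle g,\psi^\per_{\vec j,\vec k}\rangle=\langle w,\theta^\per_{\vec j,\vec k}\rangle,
\qquad\text{where}\quad
c_{\vec\nu}(w)=c_{\vec\nu}(g)\prod_{i:\,j_i\ge0}\overline{\mu(2^{-j_i}\nu_i)}.
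\]
Now \eqref{eq:riesz}, the Cauchy--Schwarz inequality and \eqref{eq:local} yield
\[
\norm{Q_{\vec j}g}_2^2
\lesssim\sum_{\vec k}\norm{\theta^\per_{\vec j,\vec k}}_1
\int_{\T^d}|w|^2\,|\theta^\per_{\vec j,\vec k}|\dx\vec x
\lesssim\norm{w}_2^2
\lesssim\sum_{\vec\nu\in\Z^d}|c_{\vec\nu}(g)|^2
\prod_{i:\,j_i\ge0}\min\{1,2^{-j_i}|\nu_i|\}^{2m}.
\]
For $s=m$ the last sum is at most $2^{-2m|\vec j|}\norm{f}_*^2$. For $s<m$ we group
the $\vec\nu$ into the blocks $J_{\vec l}$ and bound the sum by a product of
geometric series,
\[
\norm{f}_*^2\prod_{i=1}^d\sum_{l\ge0}2^{-2sl}\min\{1,2^{l-j_i}\}^{2m}
\lesssim2^{-2s|\vec j|}\norm{f}_*^2.\qedhere
\]
\end{proof}

\section{Error estimates for a known density}\label{sec:main}
Part (ii) of the next statement is \cite[Theorem~5.1]{PoWe}, in both of its cases.

\begin{theorem}\label{thm:main}
Let $1/2<s\le m$, $n\ge1$ and $f\in C(\Omega)$ with $\norm{f}_*<\infty$. Let $\Y$
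consist of $M$ independent points with density $\rho$, and let $\X=\Rho(\Y)$. There
are constants $c,C_0,C>0$ such that the estimate
\begin{equation}\label{eq:main}
\norm{f-(S_n^\X(f\circ\Rho^{-1}))\circ\Rho}_{L_2(\Omega,\rho)}
\le C\,2^{-ns}n^{(d-1)/2}\norm{f}_*
\end{equation}
holds
\begin{itemize}
\item[(i)] together with $\operatorname{rank}\vec A=N$, with probability at least
$1-N\e^{-cM/N}$;
\item[(ii)] with probability at least $1-2M^{-r}$, if $r>1$ and $M\ge C_0\,rN\log N$.
\end{itemize}
The constants depend only on $d$, $s$ and $\psi$, except that in (ii) the constant
$C$ may also depend on $r$ when $N<r$.
\end{theorem}

\begin{proof}
Put $g=f\circ\Rho^{-1}$ and normalize $\norm{f}_*=1$. The points of $\X$ are
independent and uniform, and the left-hand side of \eqref{eq:main} equals
$\norm{g-S_n^\X g}_2$. By Lemma~\ref{lem:levels} and $s>1/2$, the series
$\sum_{\vec j}Q_{\vec j}g$ converges uniformly and its sum is $\lesssim1$ in
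modulus. The sum equals $g$ almost everywhere, hence almost surely on $\X$, so we
identify the two.

(i) Let $h=\sum_{|\vec j|>n}Q_{\vec j}g$ and $v\in V_n$. Lemma~\ref{lem:levels} and
the orthogonality of the levels give
\begin{align*}
\norm{v}_\infty&\lesssim\sum_{|\vec j|\le n}2^{|\vec j|/2}\norm{Q_{\vec j}v}_2
\le\sqrt N\,\norm{v}_2,\\
\norm{h}_2^2&\lesssim\sum_{l>n}l^{d-1}2^{-2sl}\lesssim2^{-2ns}n^{d-1},\\
\norm{h}_\infty&\lesssim\sum_{l>n}l^{d-1}2^{-(s-1/2)l}
\lesssim2^{-n(s-1/2)}n^{d-1}\asymp\sqrt N\,2^{-ns}n^{(d-1)/2}.
\end{align*}
Thus Lemma~\ref{lem:ls} applies to $V_n$ with $K\asymp N$ and
$\epsilon\asymp2^{-ns}n^{(d-1)/2}$. On its event $\vec A$ has rank $N$, so $S_n^\X$
reproduces $g-h\in V_n$ and
\[
\norm{g-S_n^\X g}_2=\norm{h-S_n^\X h}_2\le5\epsilon.
\]

(ii) Write $M=rNt$, so that $t\ge C_0\log N\ge C_0\log2$. Suppose that
$t\ge\frac12C_0\log(rN)$, which is automatic for $N\ge r$. If $C_0$ is large enough
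in terms of $c$, then
\[
\log(NM^r)\le r\big(2\log(rN)+\log t\big)\le r\big(4t/C_0+\log t\big)\le crt=cM/N.
\]
So the failure probability in (i) is at most $M^{-r}$.

The remaining pairs $(n,M)$ have $N<r$ and $M<C_0r^2\log r$, so for given $r$ there
are finitely many. For each of them, $\norm{\vec A^+}$ is a finite random variable
whose law does not depend on $f$ or $\rho$. With probability at least $1-M^{-r}$ it
is therefore bounded by a constant depending on $r$. Since
$\norm{g}_\infty\lesssim1$, the error is then bounded by such a constant too, and
\eqref{eq:main} follows on enlarging $C$.
\end{proof}

\begin{remark}
The statement in~\cite{PoWe} also assumes that $\rho_i\in C^{m-1}(\Omega_i)$ and
\begin{equation}\label{eq:limit}
\lim_{y_i\to\infty}f(\vec y)=\lim_{y_i\to-\infty}f(\vec y)
\qquad\text{whenever }\Omega_i=\R.
\end{equation}
For the norms \eqref{eq:norms} neither assumption is needed. They serve only to
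bound these norms in terms of derivatives of $f$, see Appendix~\ref{sec:app}.
\end{remark}

\section{Conclusion and outlook}
The error bound of~\cite{PoWe} follows from the power series estimate
\eqref{eq:series}, Markov's inequality and Parseval's identity. The proof of
Lemma~\ref{lem:ls} uses nothing about wavelets or the torus, so it applies to least
squares approximation on any probability space. It gives weaker numerical constants
than the matrix Chernoff inequality, and it does not bound the largest singular
value of $\vec A$. The error estimate needs no such bound, but one would be useful
for the analysis of iterative solvers.

\appendix
\section{Weighted norms in terms of derivatives}\label{sec:app}
The Sobolev norm in \eqref{eq:norms} is the norm of $H^s_\mix(\Omega,\rho)$ from
\cite[Section~4.1]{PoWe}. The norms in \cite[Definitions~4.6 and~4.9]{PoWe} arise
from \eqref{eq:norms} by applying the chain rule to $g=f\circ\Rho^{-1}$,
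\[
(\Dx^{\vec\alpha}g)\circ\Rho=\sum_{\vec\beta\le\vec\alpha}B_{\vec\alpha,\vec\beta}\,\Dx^{\vec\beta}f,
\qquad B_{\vec\alpha,\vec\beta}(\vec y)=\prod_{i=1}^dB_{\alpha_i,\beta_i}(y_i),
\]
and measuring each summand separately. The coefficients are Bell polynomials in the
derivatives of $\Rho_i^{-1}$. We have $B_{0,0}=1$, and for $\alpha\ge1$ we have
$B_{\alpha,0}=0$ and $B_{\alpha,1}=(\Rho_i^{-1})^{(\alpha)}\circ\Rho_i$.

We check that these norms dominate \eqref{eq:norms}, so that
Theorem~\ref{thm:main} holds for them too. This is the triangle inequality, once we
know that integration by parts produces no boundary terms. That fact is used
without proof in~\cite{PoWe}, so we supply one.

\begin{lemma}\label{lem:boundary}
Let $\kappa\in\N$ and $\rho_i\in C^{\kappa-1}(\Omega_i)$. Let $f\in C(\Omega)$
satisfy \eqref{eq:limit} and have weak derivatives with
$B_{\vec\alpha,\vec\beta}\Dx^{\vec\beta}f\in L_1(\Omega,\rho)$ for
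$\vec\beta\le\vec\alpha\le\kappa\vec1$. Then
\begin{equation}\label{eq:parts}
(2\pi\im\vec\nu)^{\vec\alpha}c^\rho_{\vec\nu}(f)
=\sum_{\vec\beta\le\vec\alpha}c^\rho_{\vec\nu}(B_{\vec\alpha,\vec\beta}\Dx^{\vec\beta}f),
\qquad\vec\nu\in\Z^d,\quad\vec\alpha\le\kappa\vec1.
\end{equation}
\end{lemma}

\begin{proof}
By the chain rule, all $\Dx^{\vec\alpha}g$ with $\vec\alpha\le\kappa\vec1$ are
integrable on $\Rho(\Omega)$. Integration by parts gives \eqref{eq:parts} provided
that $\int\Dx^{\vec\alpha}g\dx x_i=0$ almost everywhere whenever $\alpha_i\ge1$ and
$\Omega_i=\R$. It suffices to show this for $\vec\alpha=\alpha_i\vec e_i$, because
the identity can then be differentiated weakly in the other variables.

On almost every line in direction $i$, the restriction $G(t)$ of $g$, with
$t=x_i+\frac12$, has $\kappa$ integrable derivatives. So $G\in C^{\kappa-1}[0,1]$,
and $G(0)=G(1)$ by \eqref{eq:limit}. It remains to show that
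$G',\dots,G^{(\kappa-1)}$ vanish at both endpoints. By symmetry we treat $t=0$.

If one of them does not vanish, then $\kappa\ge2$, and by Taylor's formula
$|G'(t)|$ is at least a positive multiple of $t^{\kappa-2}$ on some interval
$(0,\delta]$. Put $q(t)=\mathrm dy_i/\mathrm dt>0$. The summand with
$\vec\alpha=\kappa\vec e_i$ and $\vec\beta=\vec e_i$ equals $G'q^{(\kappa-1)}/q$ and
is integrable on almost every line. Hence
$\omega(t)=t^{\kappa-2}|q^{(\kappa-1)}(t)|/q(t)$ is integrable on $(0,\delta)$.
Taylor's formula at $\delta$ gives, with $C$ independent of $t$,
\[
q(t)\le C+\int_t^\delta(\tau-t)^{\kappa-2}|q^{(\kappa-1)}(\tau)|\dx\tau
\le C+\int_t^\delta\omega(\tau)q(\tau)\dx\tau.
\]
By Gronwall's inequality $q$ is bounded on $(0,\delta]$. This is impossible, since
$\int_0^\delta q(t)\dx t$ is the length of a half-line.
\end{proof}

\noindent\textbf{The Sobolev norm}\\
The squared norm in \cite[Definition~4.6]{PoWe} is
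$\sum_{\vec\beta\le\vec\alpha\le m\vec1}
\norm{B_{\vec\alpha,\vec\beta}\Dx^{\vec\beta}f}^2_{L_2(\Omega,\rho)}$.
If it is finite, Lemma~\ref{lem:boundary} applies with $\kappa=m$. We take squared
moduli in \eqref{eq:parts} and sum over $\vec\nu$ and $\vec\alpha$. By Parseval's
identity, this norm dominates the Sobolev norm in \eqref{eq:norms} up to a constant
depending on $d$ and $m$.

\medskip\noindent\textbf{The Besov norm}\\
Let $\vec l\ne\vec0$ have support $\vec u$, and let $f_{\vec u}$ be the
corresponding ANOVA term of $f$ with respect to $\rho$. The squared norm in
\cite[Definition~4.9]{PoWe} is the supremum of a term for the mean of $f$ and of
the quantities
\begin{equation}\label{eq:besov}
2^{2s|\vec l|}\sum_{\vec\nu\in J_{\vec l}}|\vec\nu^{\vec\alpha}|^{-2}\,
|c^\rho_{\vec\nu}(B_{\vec\alpha,\vec\beta}\Dx^{\vec\beta}f_{\vec u})|^2,
\qquad\vec\beta\le\vec\alpha,
\end{equation}
where $\vec\alpha$ is supported in $\vec u$ and has order $\lfloor s\rfloor$. We
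read that definition with three conventions. The mean enters as
$|c^\rho_{\vec0}(f)|^2$, as homogeneity requires. The chain rule terms up to order
$\lfloor s\rfloor$ in each variable are integrable, so that their Fourier
coefficients exist. Finally, at least one $\vec\alpha\le\lfloor s\rfloor\vec1$ is
admitted for every $\vec u$, with $\vec\alpha=\vec0$ if $s<1$. Otherwise the
expression would ignore $f_{\vec u}$, and no error bound could hold.

In \eqref{eq:besov} we may replace $f_{\vec u}$ by $f$. Indeed, every other ANOVA
term is constant in a variable from $\vec u$ or has mean zero in a variable outside
$\vec u$, and so contributes nothing. Now use \eqref{eq:parts}, which is trivial
for $\vec\alpha=\vec0$. It bounds
$2^{2s|\vec l|}\sum_{\vec\nu\in J_{\vec l}}|c^\rho_{\vec\nu}(f)|^2$ by a constant
times the maximum of \eqref{eq:besov} over $\vec\beta$. The supremum over $\vec l$
gives the required domination.

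\end{document}
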